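# Divergence of the density of states in a weakly disordered two-dimensional chiral system

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the density of states of a two-dimensional random hopping model with chiral unitary or chiral orthogonal symmetry. The model is an $n$-orbital model on the square lattice with Gaussian nearest-neighbor hopping, in which the two orbitals of each chiral pair occupy a randomly oriented bond. For every sufficiently large fixed $n$, the regime of large conductance, we prove that the density of states at the band center, broadened by $\eta$, is at least of order $\eta^{-1/(25n)}$ as $\eta\to0$ in infinite volume. There is no atom at zero energy. The proof is nonperturbative. It combines a Mermin–Wagner inequality for the noncompact chiral rotation with a Kosterlitz–Thouless estimate for the local topological number. The random orientations are needed in the proof, and the full Gade form of the singularity is not obtained.

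## I. Introduction

A Hamiltonian that only connects two sublattices has a spectrum symmetric about $\epsilon=0$. At that energy the usual theory of disordered systems does not apply. In particular the Wegner bound on the density of states (DOS) [1], which extends to random hopping away from the origin [2], can fail. In one dimension this is Dyson's singularity [3], proved for general hopping laws by Kotowski and Virág [4].

In two dimensions the predictions come from the nonlinear $\sigma$ model. Gade and Wegner [5] found that the chiral model contains a double-trace term which makes the DOS diverge, however large the conductance is. The form now expected is $|\epsilon|^{-1}\exp(-c|\ln|\epsilon||^{2/3})$ [6,7]. Takahashi [8] derived the double-trace term from a chiral random matrix model of finite range. He showed that it renormalizes the mean level spacing, and left open whether the perturbative divergence is real or is cut off before the origin.

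The question is hardest at weak disorder. There the mean-field DOS is flat, and the predicted enhancement becomes large only on scales exponentially large in a power of the conductance. Rigorous work on two-dimensional band matrices has reached system sizes stretched-exponential in the band width [9]. A statement about the origin, however, requires infinite volume at fixed width. We know of no earlier proof of divergence for a two-dimensional lattice model in this regime.

In this paper we give such a proof for an orbital model with positional disorder. Two effects compete:

- A noncompact chiral rotation raises the local DOS on one sublattice and lowers it on the other. In two dimensions it costs little, and it enhances the mean DOS by a power of $1/\eta$.
- To compare the two sublattices we must remove one orbital, which changes the topological number. This costs a power of $\eta$.

Both exponents are of order $1/n$. We bound them accurately enough to show that the first wins.

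The two-sided shift in the first step is Pfister's [10]. Mermin–Wagner arguments for band matrices appear in Refs. [11,12]. Here we shift an auxiliary Gaussian field instead of the matrix entries, which reduces the cost from order $n^2$ to order $n$. The second step is a quantitative form of the deletion problem for perturbed lattices [13]. We convert it into phase synchronization on a grid [14], using the easy half of Uhlmann's theorem [15], as in the duality of channels [16]. Vortices are then removed scale by scale, in the spirit of Refs. [17,18].

Section II defines the model. Section III states the theorem and derives it from two estimates. The estimate for the topological number is proved in Sec. IV, and Sec. V discusses what remains open. Two calculations are placed in the appendices.

## II. Orbital model with chiral symmetry

### A. Definition

Take the square lattice on a torus of even side $L$. Let $A$ be the sublattice containing the origin, and $B$ the other one. Each $y\in B$ carries $n$ orbitals. Each of these has a partner orbital, placed on one of the four neighbors of $y$, uniformly and independently. Let $N_x$ be the number of orbitals on $x\in A$. The Hamiltonian is

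$$
H=\begin{pmatrix}0&W\\ W^\dagger&0\end{pmatrix}. \tag{1}
$$

The rows of the square matrix $W$ are the orbitals on $A$, and the columns are those on $B$. Entries between neighboring sites are independent centered Gaussians of variance $\sigma=1/(4n)$. All other entries vanish. The Gaussians are real for $\beta=1$ (class BDI) and circular complex for $\beta=2$ (class AIII).

With $G=(H-i\eta)^{-1}$, define

$$
g_i=\operatorname{Im}G_{ii}=\eta\sum_j|G_{ij}|^2,\qquad \Sigma_L(\eta)=\langle g_i\rangle . \tag{2}
$$

The brackets denote the average over the disorder and over all orbitals. Thus $\Sigma_L/\pi$ is the broadened DOS at the origin.

Because the range is finite, the averaged spectral measure converges as $L\to\infty$. We write $\mathcal N(\epsilon)$ for the mass that the limit gives to $[-\epsilon,\epsilon]$.

### B. Comparison with other models

If all the bonds had the same orientation, then $N_x\equiv n$. This is the chiral version of Wegner's orbital model [19], a block analogue of the model of Ref. [8]. In our model $N_x/n=1+O(n^{-1/2})$ at a typical site. Both models have the semicircle law as their $n\to\infty$ limit, and a bare conductance $g$ proportional to $n$.

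The following comparison is heuristic and is not used below. The one-loop correction to the DOS in Ref. [8] is proportional to $(g_1/g^2)\ln(1/\eta)$, where $g_1$ is the double-trace coupling. Random orientations should contribute $g_1\propto n$. One therefore expects an initial power law with exponent of order $1/n$, which is the order we prove.

## III. Density of states

### A. Summary of the result

**Theorem 1.** There is $n_0$ such that the following holds for the model (1), for every $n\ge n_0$ and $\beta\in\{1,2\}$.

(a) For all sufficiently small $\eta$, depending on $n$, and all even $L\ge\eta^{-2}$,

$$
\Sigma_L(\eta)\ge\eta^{-1/(25n)}. \tag{3}
$$

(b) For $\epsilon\le1/2$ we have $\mathcal N(\epsilon)\le C_n/\ln(1/\epsilon)$, so there is no atom at zero. For every $0\le\kappa<1/(25n)$,

$$
\limsup_{\epsilon\to0}\ \mathcal N(\epsilon)/\epsilon^{1-\kappa}=\infty .
$$

(c) Let $1/n\le s<1$. For all sufficiently small $\eta$, depending on $n$ and $s$, and all even $L\ge\eta^{-2}$,

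$$
\langle g_i^s\rangle\ge\eta^{1/(12n)},\qquad
\Big\langle\sum_j|G_{ij}|^{2s}\Big\rangle\ge\eta^{-s+1/(12n)} .
$$

Part (b) shows that the Wegner estimate fails at the origin. Part (c) shows that the fractional moments of these orders are not uniformly summable, as they would be under the usual localization bound.

The proof uses the following measure of how well a missing orbital can be hidden. Let $P$ be the law of $N=(N_x)_{|x|_1\le R_1}$, and let $e_0$ denote one orbital at the origin. Put

$$
\mathcal F(R_1)=\sum_N\sqrt{P(N)P(N+e_0)} . \tag{4}
$$

**Proposition 2.** For $n\ge n_0$ and $R_1\ge2$, we have $\mathcal F(R_1)^2\ge cR_1^{-0.16/n}$.

This is proved in Sec. IV. In the rest of the present section, constants may depend on $n$.

### B. An auxiliary field

Fix a small $\eta$, write $\Sigma=\Sigma_L(\eta)$, and set

$$
R=\eta^{-0.49},\qquad R_1=\eta^{-1.001}.
$$

Then $\mathcal F=\mathcal F(R_1)$ satisfies

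$$
\mathcal F^2\ge\eta^{0.161/n}. \tag{5}
$$

Keep only the rows with $|x|_1\le R_1$ and the columns with $|y|_1\le R_1+1$. Except with probability $O(\eta^{100})$, all entries in or adjacent to this box are at most $\ln(1/\eta)$ in modulus. The Combes–Thomas estimate then bounds the Green function of the box at distance $r$ by $2\eta^{-1}e^{-c\eta r/\ln(1/\eta)}$.

By the resolvent identity, the truncation changes each $g_i$ within distance $R+1$ of the origin by $O(\eta^{10})$ in mean. On the torus $W$ is square, so both sublattices carry the same total weight. Hence in the box

$$
\mathbb E\sum_{i\text{ at }z}g_i=n\Sigma+O(\eta^{10}),\qquad |z|_1\le R+1. \tag{6}
$$

From now on we work in the box.

Give each $x\in A$ a parameter $a_x>0$, regarded as a diagonal matrix $a$ on the rows. Define

$$
\Gamma=(\eta+W^\dagger a^{-1}W)^{-1},\qquad \Gamma'=(a+WW^\dagger/\eta)^{-1}.
$$

For $a\equiv\eta$ their diagonal entries are the $g_i$. If a row $w$ is added at the origin, the Schur complement formula gives the new diagonal entry of $\Gamma'$ as

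$$
g_{\rm new}=(a_0+w\Gamma w^\dagger)^{-1}. \tag{7}
$$

Given $W$, let $\psi=(\psi_y)$, with $\psi_y\in\mathbb C^n$, be a circular complex Gaussian vector of covariance $\Gamma$. Put

$$
Q=a_0+\sigma\sum_{y\sim0}|\psi_y|^2 ,
$$

and define $\tau$ by $\mathbb E_\psi Q=a_0+\tau$. Then $\tau\le1/\eta$ and $\mathbb E_w\,w\Gamma w^\dagger=\tau$. Therefore

$$
\mathbb P_w\Big(g_{\rm new}\ge\frac1{2(a_0+\tau)}\Big)\ge\frac12 . \tag{8}
$$

Given $W$, the variable $Q-a_0$ is a convex combination of exponential variables of mean $\tau$. By convexity,

$$
\mathbb E_\psi Q^{-1}\le\frac{C\ln(2+\tau/a_0)}{a_0+\tau},\qquad
\mathbb E_\psi Q^{-s}\le\frac{C_s}{(a_0+\tau)^s}\quad(0<s<1). \tag{9}
$$

So $Q$ measures the local DOS on $B$, while $1/Q$ measures it on $A$ in the system with one more row.

The next lemma bounds the cost of a chiral rotation. It is proved in Appendix A.

**Lemma 3.** Fix $N$, $a$, and a real function $\phi$ on the sites. For $|t|\le1$, let $p_t$ be the density of $\psi$, averaged over $W$, for the parameters $a_xe^{t\phi_x}$. Put $\psi^{(t)}_y=e^{t\phi_y/2}\psi_y$. Let $2\delta_x$ be the oscillation of $\phi$ over $x$ and its four neighbors. Then

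$$
\frac{p_1(\psi^{(1)})\,p_{-1}(\psi^{(-1)})}{p_0(\psi)^2}\ge
\exp\Big[-\sum_{x\in A}(N_x+16)\delta_x^2-2\eta\sum_{y\in B}(\cosh\phi_y-1)|\psi_y|^2\Big]. \tag{10}
$$

### C. The lower bound

We prove part (a). We may assume $\Sigma\le\eta^{-0.001}$, since otherwise (3) holds for large $n$. Choose

$$
h=\frac{\ln R}{2(n+16)},\qquad \phi_0=h,\qquad
\phi_z=h\,\frac{\ln_+(R/|z|_1)}{\ln R}\quad(z\ne0).
$$

Take $a_x=\eta e^{-\phi_x}$. Then $t=1$ is the original model, and $t=-1$ has parameters $\eta e^{-2\phi_x}$.

Each sublattice has $4r$ sites at $\ell^1$ distance $r$, for every second value of $r$. Each row lies next to its partner. Hence, whenever $P(N)>0$,

$$
\sum_x(N_x+16)\delta_x^2\le(n+16)\frac{h^2}{\ln^2R}\,(2\ln R+C)\le h+C. \tag{11}
$$

Let $\mathcal J$ be the Jacobian of $\psi\mapsto\psi^{(1)}$. On pairs $(N,\psi)$ define

$$
d\mu_+=P(N)\,p_1(\psi^{(1)})\,\mathcal J\,d\psi,\qquad
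d\mu_-=P(N+e_0)\,p_{-1}(\psi^{(-1)})\,\mathcal J^{-1}d\psi .
$$

Both have mass at most one. Let $\mu$ be their geometric mean. Since $\phi=h$ at the origin and its neighbors, the variables $Q$ of the models $t=\pm1$ are $Q_\pm=e^{\pm h}Q$.

*Upper bounds.* By (6),

$$
\int Q_+\,d\mu_+\le1+\Sigma. \tag{12}
$$

For $\mu_-$ we must undo the change of parameters. In the original model, let $\mathcal G$ be the event that $\eta\sum g_i\le1/2$, the sum running over the rows with $|x|_1\le R$. By (6),

$$
\mathbb P(\mathcal G^c)\le C\eta R^2(1+\Sigma)\le\eta^{0.018}.
$$

Passing from $t=1$ to $t=-1$ subtracts from $\Gamma'^{-1}$ a diagonal matrix $0\le b\le\eta$ supported on those rows. On $\mathcal G$ we have $\operatorname{tr}(\Gamma'^{1/2}b\,\Gamma'^{1/2})\le1/2$. So the new matrix is at most $2\Gamma'$.

Put $K=\eta^{-0.01}$. Adding a row at the origin to a system weighted by $P(N+e_0)$ produces the original ensemble restricted to $N_0\ge1$. Equations (6)–(9) thus give

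$$
\int\min(Q_-^{-1},K)\,d\mu_-\le C\ln\frac1\eta\,\big[1+\Sigma+K\,\mathbb P(\mathcal G^c)\big]
\le C(1+\Sigma)\ln\frac1\eta. \tag{13}
$$

In particular $\mu_-(Q_-^{-1}>K)\le\eta^{0.008}$. By the Cauchy–Schwarz inequality,

$$
\mu(Q_-^{-1}>K)\le\eta^{0.004}. \tag{14}
$$

*Mass of $\mu$.* The matrix $\Gamma$ increases with $a$, so at $t=0$ it is bounded by its value at $t=1$. For large $n$ we have $e^h\le\eta^{-0.001}$. By (6), the event

$$
\eta e^h\sum_{|y|_1\le R}|\psi_y|^2>1
$$

has probability at most $\eta^{0.016}$ under $P(N)p_0(\psi)d\psi$. Its mass under $\sqrt{P(N)P(N+e_0)}\,p_0(\psi)d\psi$ is therefore at most $\eta^{0.008}$.

Off this event we apply (10) and (11). Together with (14) and (5), this gives for large $n$

$$
\mu(Q_-^{-1}\le K)\ge ce^{-h/2}(\mathcal F-\eta^{0.008})-\eta^{0.004}\ge c'e^{-h/2}\mathcal F. \tag{15}
$$

*Conclusion.* Since $Q_+/Q_-=e^{2h}$, the Cauchy–Schwarz inequality gives

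$$
e^{2h}\mu(Q_-^{-1}\le K)^2\le\int Q_+\,d\mu_+\int\min(Q_-^{-1},K)\,d\mu_- .
$$

Inserting (12), (13), (15) and (5), we find

$$
C(1+\Sigma)^2\ln\frac1\eta\ \ge\ e^h\mathcal F^2\ \ge\ \eta^{-0.245/(n+16)+0.161/n}. \tag{16}
$$

For large $n$ we have $0.245/(n+16)-0.161/n>2/(25n)$. This proves (3). ∎

### D. Zero modes and fractional moments

For (b), consider the entries of $W$ that join an orbital to its partner. They form a perfect matching. The determinant is affine in each of them, with the complementary minor as coefficient.

A centered Gaussian $\omega$ satisfies $\mathbb E\ln|u\omega+v|\ge\ln|u|+\mathbb E\ln|\omega|$. Applying this to the matched entries in turn gives $\mathbb E\ln|\det W|\ge-CL^2$. Since also $\mathbb E\operatorname{tr}H^2\le CL^2$, the mean fraction of eigenvalues in $[-\epsilon,\epsilon]$ is at most $C/\ln(1/\epsilon)$, uniformly in $L$.

If $\mathcal N(\epsilon)\le C\epsilon^{1-\kappa}$ held for all $\epsilon$, integration by parts would give $\lim_L\Sigma_L(\eta)\le C'\eta^{-\kappa}$. This contradicts (3), and (b) follows.

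For (c), take $a\equiv\eta$, and let $\mathbb E_N$ be the expectation at fixed $N$. Then

$$
\mathcal F^2\le\sum_NP(N)\,\mathbb E_NQ^s\ \sum_NP(N+e_0)\,\mathbb E_NQ^{-s}
\le C_s\big(\langle g_i^s\rangle+\eta^s\big)^2 .
$$

The first factor is bounded using $\mathbb E_\psi Q^s\le(\eta+\tau)^s$, and the second using (8) and (9). The truncation error is absorbed in $\eta^s$. Now (5) gives the first inequality of (c), because $0.0805<1/12$. The second follows from (2). ∎

## IV. Fluctuations of the topological number

We prove Proposition 2, working on $\mathbb Z^2$. Here and in Appendix B, constants do not depend on $n$, and $o(1)$ refers to $n\to\infty$.

### A. Conjugate phases

For $y\in B$, let $m_y\in\mathbb Z^4$ list the numbers of partners on its neighbors $x_1(y),\dots,x_4(y)$. Its law $f$ is multinomial.

Introduce phases $\theta_y=(0,\theta_{y,2},\theta_{y,3},\theta_{y,4})$ with values in $(-\pi,\pi]$. They are independent for different $y$, with density

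$$
(2\pi)^{-3}\Big|\sum_m\sqrt{f(m)}\,e^{im\cdot\theta}\Big|^2 . \tag{17}
$$

This density is even. We regard $\theta$ as a field on the edges, oriented from $B$ to $A$.

For fixed $j\in\mathbb Z^4$ with $\sum j_i=0$, we claim that

$$
\mathbb Ee^{ij\cdot\theta_y}=\sum_m\sqrt{f(m)f(m+j)}=1-\frac{|j|^2}{2n}+O(n^{-2}). \tag{18}
$$

To see this, put $m_i=n/4+\xi_i$. Outside an event of exponentially small probability, all $|\xi_i|\le n/8$, and we can expand

$$
\frac12\ln\frac{f(m+j)}{f(m)}=-\frac2n\sum_ij_i\xi_i-\frac{|j|^2}n+\frac4{n^2}\sum_ij_i\xi_i^2+\cdots .
$$

The first term has mean zero and variance $|j|^2/n$. The third has mean zero. The third and fourth moments of $\xi$ are $O(n)$ and $O(n^2)$. Taylor's formula for the exponential now gives (18).

It follows that $\mathbb E(1-\cos\theta_{y,i})^2=O(n^{-2})$, and hence

$$
\mathbb E\theta_{y,i}^4=O(n^{-2}),\qquad
\mathbb E(\theta_{y,i}-\theta_{y,k})^2=\frac2n+O(n^{-2})\quad(i\ne k). \tag{19}
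$$

Write $(\cdot,\cdot)$ for the $\ell^2$ product. For a finitely supported edge field $J$, we obtain

$$
\mathbb E(J,\theta)^2\le C\|J\|^2/n. \tag{20}
$$

If $J$ is divergence free at every site of $B$, then $C$ can be replaced by $1+o(1)$.

A function $\chi$ on $A$ acts on the phases by

$$
\theta_{y,i}\mapsto\theta_{y,i}+\chi(x_i(y))-\chi(x_1(y))\pmod{2\pi}.
$$

Fix $x'\in A$. We call $U(\theta)$ *covariant* if this action multiplies it by $e^{i\chi(0)-i\chi(x')}$.

**Lemma 4.** Suppose $|x'|_1\ge10R_1$. If $U$ is covariant, depends on finitely many phases, and satisfies $|U|\le1$, then $\mathcal F(R_1)^2\ge|\mathbb EU|$.

*Proof.* Let $Y\subset B$ be a finite set containing the sites on which $U$ depends. Let $\Psi(\theta)$ be the product over $Y$ of the sums in (17).

Decompose $\Psi=\sum_N\Psi_N$ according to the numbers $N$ of orbitals that $Y$ places on the sites of $A$. With normalized Lebesgue measure, $\|\Psi_N\|^2$ is the probability $P_Y(N)$.

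Different $\Psi_N$ transform under $\chi$ by different characters, and $U\Psi_N$ transforms like $\Psi_{N+e_0-e_{x'}}$. By orthogonality,

$$
|\mathbb EU|=|(\Psi,U\Psi)|\le\sum_N\sqrt{P_Y(N)P_Y(N+e_0-e_{x'})}.
$$

The right side is the Hellinger affinity of two laws. It does not decrease when we add the independent orbitals coming from outside $Y$. Nor does it decrease when we then retain only the boxes of radius $R_1$ around $0$ and $x'$. These boxes are independent, and each contributes a factor $\mathcal F(R_1)$. ∎

### B. Synchronization

Choose $x'$ with $10R_1\le|x'|_1\le12R_1$. Let $\gamma$ be the unit flow along a shortest lattice path from $x'$ to $0$. For an edge $e$, let $r(e)$ be the distance from its endpoint in $B$ to $\{0,x'\}$.

There is a unit flow $J$ from $x'$ to $0$, supported within distance $CR_1$, such that

$$
|J(e)|\le C/r(e),\qquad \|J\|^2\le\pi^{-1}\ln R_1+C. \tag{21}
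$$

Indeed, the electrical current satisfies these two bounds, by the standard asymptotics of the lattice potential kernel. It differs from $\gamma$ by $\nabla\zeta$, where $\zeta$ is a function on faces and $\nabla$ is the difference across an edge. At distance $r\ge100R_1$ we have $\zeta=O(R_1/r)$. Cutting $\zeta$ off smoothly on that scale preserves (21).

The function $e^{i(\gamma,\theta)}$ is covariant but has a very small mean. We would like to use

$$
(J,\theta)=(\gamma,\theta)+(\zeta,d\theta)
$$

instead, where $d$ is the lattice curl. The obstacle is that only $d\theta$ modulo $2\pi$ is invariant under $\chi$. The next lemma, proved in Appendix B, supplies an invariant replacement for $d\theta$.

Call a random field *$\rho$-local* if its value at each place depends only on the phases within distance $\rho$. Put $\rho_0=n^{1/101}$ and $\rho_{k+1}=\rho_k^{12}$.

**Lemma 5.** For large $n$ there are integer edge fields $z_k$ for $k\ge1$, and real face fields $F_k$ for $k\ge0$, with the following properties.

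1. Both are $\rho_k$-local and almost surely odd in $\theta$.
2. $F_k$ depends only on $d\theta$ modulo $2\pi$.
3. $\mathbb Ez_k(e)^2\le\rho_k^{-14}$.
4. With $z=\sum_kz_k$, at each face $F_k=d(\theta+2\pi z)$ for all large $k$, almost surely.

Properties 1 and 3 imply, for every edge field $J'$,

$$
\mathbb E(J',z_k)^2\le C\rho_k^{-12}\|J'\|^2 . \tag{22}
$$

Note that $\rho_1^{-12}\le n^{-1.4}$.

The functions $U_k=\exp[i(\gamma,\theta)+i(\zeta,F_k)]$ are covariant. They converge almost surely to $e^{iX}$, where $X=(J,\theta+2\pi z)$. By Lemma 4,

$$
\mathcal F(R_1)^2\ge|\mathbb Ee^{iX}|. \tag{23}
$$

Let $J_q$ be the restriction of $J$ to $2^q\le r(e)<2^{q+1}$. Put

$$
Y_q=(J_q,\theta+2\pi z),\qquad X_q=\sum_{j<q}Y_j .
$$

These variables are symmetric. Each $J_q$ is divergence free on $B$, and $\|J_q\|\le C$. By (20) and (22),

$$
b_q:=\mathbb Ee^{iY_q}\ge1-\frac{1+o(1)}{2n}\|J_q\|^2. \tag{24}
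$$

The variables $X_q$ and $Y_q$ are nearly independent. With $r=2^q$, delete from both of them every $z_k$ with $\rho_k>\sqrt r$. By (22), the $L^2$ error is at most $C\sqrt{q+1}\,\min(r^{-3},n^{-0.7})$.

Next delete from $Y_q$ the edges with $r(e)<r+10\sqrt r$. By (20)–(22), this costs at most $Cn^{-1/2}r^{-1/4}$. What remains of $X_q$ is independent of what remains of $Y_q$. Hence

$$
\big|\mathbb Ee^{iX_{q+1}}-b_q\,\mathbb Ee^{iX_q}\big|\le Cn^{-1/2}2^{-q/4}.
$$

Divide by $b_0\cdots b_q\ge e^{-C(q+1)/n}$ and sum over $q$. For large $n$ the errors add up to less than $1/2$. Therefore

$$
\mathbb Ee^{iX}\ge\frac12\prod_qb_q\ge c\,R_1^{-(1+o(1))/(2\pi n)} .
$$

Since $1/(2\pi)<0.16$, Proposition 2 follows from (23). ∎

## V. Discussions and conclusions

We have shown that the DOS of a two-dimensional chiral orbital model diverges at the band center for every large fixed number of orbitals. For this model the divergence discussed in Ref. [8] is real, and it is not cut off in infinite volume.

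The two factors in (16) correspond to the two bosonic sectors of the $\sigma$ model. The gain $e^h$ comes from the noncompact sector. The loss $\mathcal F^2$ is a correlation of a compact phase, and Lemma 5 says that its vortices remain bound.

The result has three limitations.

1. Equation (3) is only a lower bound. The Gade form would require the growth of the double-trace coupling with the scale, which we do not prove.
2. The bound holds at every small $\eta$ for the broadened DOS, but only along a sequence of energies for $\mathcal N$.
3. If $N_x\equiv n$, then $\mathcal F=0$. So the proof does not cover the model without positional disorder, although Lemma 3 still holds there.

## Appendix A: Cost of the chiral rotation

We prove Lemma 3. Let $D$ be the diagonal matrix $e^{t\phi_y/2}$ on the columns. For a row $w_i$ at $x$, put $v_i=e^{-t\phi_x/2}w_iD$. The Gaussian density of $\psi$ gives

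$$
p_t(\psi^{(t)})=\text{const}\cdot\frac{e^{-\eta|D\psi|^2}}{\det D^2}\;
\mathbb E\Big[\det\Big(\eta D^2+\sum_i\frac{v_i^\dagger v_i}{a_{x_i}}\Big)
e^{-\sum_i|v_i\psi|^2/a_{x_i}}\Big]. \tag{A1}
$$

On the columns adjacent to $x$, the vector $v_i$ has covariance $S_x=\sigma e^{t\varphi}$, where $\varphi=\operatorname{diag}(\phi_y-\phi_x)$. On these columns define

$$
M_x=\psi\psi^\dagger/a_x\quad(\beta=2),\qquad
M_x=2\operatorname{Re}(\psi\psi^\dagger)/a_x\quad(\beta=1).
$$

This matrix is positive semidefinite, independent of $t$, and of rank at most $2/\beta$.

Absorbing the exponential in (A1) changes the covariance of each row at $x$ to $C_x=(S_x^{-1}+M_x)^{-1}$. It also produces, for each such row, a factor $\Delta_x^{-\beta/2}$, where $\Delta_x=\det(1+S_xM_x)$.

*The normalizing factors.* Let $\Pi=1-(1+S_x^{1/2}M_xS_x^{1/2})^{-1}$. Let $\pi_k\in[0,1]$ be its eigenvalues and $u_k$ its eigenvectors. Then

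$$
(\ln\Delta_x)''=\operatorname{tr}\varphi^2\Pi-\operatorname{tr}\varphi\Pi\varphi\Pi
\le\sum_k\big[\pi_k(u_k,\varphi^2u_k)-\pi_k^2(u_k,\varphi u_k)^2\big].
$$

Each bracket is the variance of a variable whose values are $0$ and the numbers $\phi_y-\phi_x$. It is therefore at most $\delta_x^2$. At most $2/\beta$ brackets are nonzero, so

$$
(\ln\Delta_x)''\le(2/\beta)\,\delta_x^2. \tag{A2}
$$

*The determinant.* Let $T(t)$ be the expectation of the determinant in (A1) when the rows have covariances $C_x$.

At each $y$, choose an orthonormal basis, real if $\beta=1$, in which $\psi_y$ has only its first two components nonzero. Call these coordinates special. Then $C_x$ is the direct sum of $S_x$ on the ordinary coordinates and an $8\times8$ matrix $\widehat C_x$ on the special ones.

On the special coordinates,

$$
\Delta_x\widehat C_x=\det S_x\cdot\operatorname{adj}(S_x^{-1}+M_x).
$$

By the Cauchy–Binet formula, this is a finite sum of fixed positive semidefinite rank-one matrices, each multiplied by an exponential $e^{\lambda t}$.

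A determinant is affine in each rank-one addition. So $T$ is affine in the covariance of each row. Expand every covariance into the rank-one pieces just described, and apply Cauchy–Binet again. Each term has the form

$$
c\,e^{\lambda t}\prod_x\Delta_x^{-k_x},\qquad c\ge0,
$$

where $k_x$ is the number of rows at $x$ that use a special piece. The term vanishes if some $k_x>8$.

Each $\Delta_x$ is itself a nonnegative combination of exponentials. Hence so is $T\prod_x\Delta_x^8$, and this function is log-convex in $t$. With (A2) we obtain

$$
\frac{d^2}{dt^2}\Big[\ln p_t(\psi^{(t)})+\eta|D\psi|^2\Big]
\ge-\sum_x\Big(\frac\beta2N_x+8\Big)\frac2\beta\delta_x^2\ge-\sum_x(N_x+16)\delta_x^2 .
$$

Integration against $1-|t|$ over $[-1,1]$ gives (10). ∎

## Appendix B: Removal of vortices

We prove Lemma 5. Distances are taken in the maximum norm. The *$r$-components* of a set are its connected components when points at distance at most $r$ are joined.

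Put $\theta_k=\theta+2\pi\sum_{1\le j\le k}z_j$. We construct the fields inductively. In addition to properties 1–3, we maintain

$$
F_k=d\theta_k+2\pi v_k,\qquad |z_k|\le\rho_k,\qquad |v_k|\le2^{k+1},\qquad
\mathbb P(v_k(p)\ne0)\le\rho_k^{-200}, \tag{B1}
$$

where $v_k$ is an integer, odd, $\rho_k$-local face field. Property 4 then follows from the Borel–Cantelli lemma.

Let $F_0$ be the representative of $d\theta$ in $(-\pi,\pi]$. If $v_0(p)\ne0$, some edge of $p$ has $|\theta|\ge\pi/4$. By (19) this has probability $O(n^{-2})$, so the induction starts.

### 1. Tests

Fix $k$, and write $\rho=\rho_k$ and $\ell=\rho^{11}$. Put $r_i=\rho^{10+i/300}$ for $0\le i\le300$.

For a face $p$ and $i<300$, define a test function $\omega_{p,i}$. It equals $1$ within distance $300r_i$ of $p$, vanishes beyond $r_{i+1}$, and is linear in the logarithm of the distance in between. Then

$$
\|\nabla\omega_{p,i}\|^2\le C/\ln\rho,\qquad |\nabla\omega_{p,i}|\le\rho^{-10}.
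$$

We call $p$ an *alarm* of a face field $F$ if $|(\omega_{p,i},F)|\ge2\pi/3$ for some $i$.

Split $(\omega_{p,i},d\theta_k)=(\nabla\omega_{p,i},\theta_k)$ into contributions from squares of side about $3\rho$. These fall into four families of independent centered variables, each variable bounded by $C\rho^{-7}$. By (20) and (22), the variances add up to at most $C/(n\ln\rho)$. Bernstein's inequality gives, for large $n$,

$$
\mathbb P(p\text{ is an alarm of }d\theta_k)\le Ce^{-c\min(n\ln\rho,\ \rho^7)}\le\rho^{-3000}. \tag{B2}
$$

### 2. Correction

A *clump* is a square of radius $3\rho$. Consider each $200\ell$-component $\mathcal C$ of the alarms of $F_k$ whose diameter is at most $3000\ell$. We look for an integer face field $w_{\mathcal C}$ such that:

- $|w_{\mathcal C}|\le2^{k+1}$;
- its support lies within $50\ell$ of $\mathcal C$ and is covered by $14$ clumps;
- $F_k-2\pi w_{\mathcal C}$ has no alarm within $100\ell$ of $\mathcal C$.

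If there is none, put $w_{\mathcal C}=0$. Otherwise select one of the finitely many candidates, by a rule that uses only $F_k$ near $\mathcal C$ and makes opposite choices for $\pm F_k$. The supports for different $\mathcal C$ are disjoint. Set

$$
w=\sum_{\mathcal C}w_{\mathcal C},\qquad F_{k+1}=F_k-2\pi w,\qquad u=v_k-w .
$$

Then $F_{k+1}$ is a function of $F_k$, which gives property 2.

Now take each $3\ell$-component of $\operatorname{supp}u$ that is covered by $210$ clumps and has total charge zero. Join its charges in opposite pairs by dual paths inside its bounding box, by a rule that is odd in $u$. This gives an integer edge field whose curl is the restriction of $u$ to that component.

Let $z_{k+1}$ be the sum of these fields, and put $v_{k+1}=u-dz_{k+1}$. The identity in (B1) then holds at level $k+1$, and $|v_{k+1}|\le2^{k+2}$.

All the new fields are $C\ell$-local, hence $\rho_{k+1}$-local. The bounding boxes have bounded overlap, so $|z_{k+1}|\le C2^k\rho^2\le\rho^3$.

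If $z_{k+1}(e)\ne0$, then within distance $C\ell$ there is a nonzero value of $v_k$ or an alarm of $d\theta_k$. Thus

$$
\mathbb Ez_{k+1}(e)^2\le C\rho^6\ell^2\rho^{-200}\le\rho_{k+1}^{-14}.
$$

### 3. Probability of failure

Call $p$ *good* if, within distance $\rho^{12}$ of $p$, the field $d\theta_k$ has no alarm and $\operatorname{supp}v_k$ is covered by $14$ clumps.

If no such cover exists, the support contains $15$ points more than $3\rho$ apart. The values of $v_k$ at such points are independent. By (B1) and (B2),

$$
\mathbb P(p\text{ is not good})\le(C\rho^{24-200})^{15}+C\rho^{24-3000}\le\rho_{k+1}^{-200}.
$$

It remains to show that $v_{k+1}(p)=0$ when $p$ is good. The following three steps take place within distance $\rho^{12}/2$ of $p$.

*A candidate exists.* Every alarm of $F_k$ lies within $\ell$ of $\operatorname{supp}v_k$. Hence there are at most $14$ components $\mathcal C$, each of diameter at most $3000\ell$.

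Given $\mathcal C$, restrict $v_k$ to those $3\ell$-components of its support that come within $\ell$ of $\mathcal C$. This restriction satisfies the first two requirements on $w_{\mathcal C}$.

For the third, consider a test centered within $100\ell$ of $\mathcal C$. It meets at most one $3\ell$-component of $\operatorname{supp}v_k$. If it meets none, or meets one that has been subtracted, it sees only $d\theta_k$. Otherwise its value is the same as for $F_k$. In that case it cannot raise an alarm, since its center would belong to $\mathcal C$ and the component would have been subtracted.

*No alarm remains.* A test centered within $100\ell$ of some $\mathcal C$ sees no correction other than $w_{\mathcal C}$. Any other test sees no correction at all, and raised no alarm before. So $F_{k+1}$ has no alarm. Since $2\pi u=F_{k+1}-d\theta_k$, every test satisfies

$$
|(\omega,u)|<2/3. \tag{B3}
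$$

*The residual charges are neutral.* The support of $u$ is covered by $14+14^2=210$ clumps. Suppose $u(p)\ne0$, and take the $3\ell$-component containing $p$.

Its number of $r_i$-components is at most $210$ and does not increase with $i$. So for some $i<300$, its $r_i$-components coincide with its $r_{i+1}$-components.

Each of these has diameter at most $300r_i$, and lies more than $r_{i+1}$ from the rest of the support. The $i$th test centered at one of its points therefore equals its total charge. This is an integer, so it vanishes by (B3).

The whole $3\ell$-component is thus neutral and has been absorbed in $z_{k+1}$. Hence $v_{k+1}(p)=0$. ∎
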